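\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\begin{document}

\title{Optimality of belief propagation under sparse LPN: the critical bias of a Sourlas code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we ask whether any polynomial-time algorithm decodes a biased Sourlas code better than belief propagation (BP) at the Nishimori temperature. We consider random regular codes of rate below one, with interactions of order at least three. Assuming that noisy 3-XOR with linearly many equations (sparse LPN) is hard, we find the exact fraction $c_d$ of biased bits that efficient decoding requires. For $c\le c_d$ and every positive channel noise, BP has the smallest asymptotic bit error rate of all polynomial-time decoders. This rate stays bounded away from zero, although that of exhaustive search vanishes with the noise. For $c>c_d$ the error of BP vanishes with the noise too. Under the same assumption, BP is an optimal efficient list decoder in the limit of large alphabets and then long lists, at every positive noise level except the dynamical transition itself. For binary codes with $c>c_d$, an intermediate range of noise remains open.
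\end{abstract}
\pacs{89.70.+c, 75.10.Nr, 05.50.+q}

\section{Introduction}

Since the work of Sourlas \cite{Sourlas}, decoding has been studied as the search for the ferromagnetic state of a disordered spin system. On sparse graphs the natural algorithm is belief propagation (BP), whose performance is given by the cavity method \cite{KS,Vicente,RU}. The cavity equations typically have a first order transition. Beyond a dynamical threshold BP stops at a poor fixed point, although the received word still determines most of the message \cite{Franz}. For interactions of order three or more BP cannot even start, unless some of the message bits are biased \cite{Vicente}.

The success of survey propagation in constraint satisfaction \cite{MPZ} raised the hope that a better algorithm could move this threshold. Migliorini and Saad \cite{MS} suggested this for LDPC codes. Wemmenhove and Kappen \cite{WK} built a finite temperature survey propagation decoder for a biased Sourlas code, and found numerically that it outperforms BP when both are run below the Nishimori temperature. Two questions lie behind their experiment. Can any efficient algorithm improve on BP run at the correct temperature? And is the bias a need of message passing only, or of efficient decoding as such?

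It is widely conjectured that BP and its dense counterpart are optimal among efficient algorithms that tolerate noise \cite{GMZ}. Replica calculations support this \cite{Antenucci}. Sharp rigorous results concern restricted classes of algorithms, such as first order methods \cite{CMW} and low-degree polynomials in the spiked Wigner model \cite{MW,Li,FJSW}. For sparse codes there are also lower bounds against convex relaxations \cite{GL}. Average-case reductions \cite{BR,BB} apply to all efficient algorithms, but they usually locate a threshold only up to constant or larger factors.

A reduction that is to find the exact threshold and the exact error rate meets several difficulties:
\begin{itemize}
\item Without noise, Gaussian elimination decodes far beyond the dynamical threshold. The argument must use the noise, however weak.
\item The standard hardness assumption contains no threshold. The critical value has to come out of the reduction.
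\item An arbitrary decoder need only work on typical instances, so the reduction must reproduce the distribution of the code, including its fixed connectivity.
\item In the hard phase BP still learns something about the message. One has to show that nothing more can be learnt.
\end{itemize}

We give such a reduction, from the assumption that linearly many noisy $3$-spin parities without any bias cannot be decoded in polynomial time \cite{Alekhnovich,ABW}. It shows that BP is exactly optimal among efficient decoders in an explicit region of the phase diagram (theorem \ref{thm:opt}). For regular codes of rate below one, the region contains all positive noise levels when the fraction $c$ of biased bits is at most a critical value $c_d$, and this value is sharp (theorem \ref{thm:bias}). For the $3$-spin code of connectivity $4$ studied in \cite{WK}, $c_d=331/3456\approx0.0958$. Up to this value every efficient decoder has an asymptotic bit error rate of at least $0.384$, however small the positive noise. Above it the error of BP vanishes with the noise. For list decoding over large alphabets we obtain the whole dynamical transition line (theorem \ref{thm:list}).

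In the next sections we define the model, recall the cavity method and the peeling algorithm, and state the assumption. We then prove a cavity bound for all efficient decoders and apply it to the code. Three lemmas are proved in the appendices.

\section{The $r$-spin model as a biased Sourlas code}

Fix integers $k\ge3$ and $r\ge3$. There are $N$ sites with $k$ sockets each, and $M=kN/r$ interactions, or \emph{checks}, with $r$ sockets each. Site sockets are joined to check sockets by a uniformly random matching. All parameters are fixed as $N\to\infty$, and `with high probability' (w.h.p.) refers to this limit.\footnote{The probability that no check contains a site twice is bounded away from zero, so such statements remain true if repetitions are forbidden.}

The message $\xi\in\{-1,1\}^N$ is uniform. For each check $\mu$, with sites $V(\mu)$, the decoder receives
\begin{equation}
J_\mu=\zeta_\mu\prod_{i\in V(\mu)}\xi_i .
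\end{equation}
Each site is biased with probability $c$. In that case the decoder receives $b_i=\zeta_i\xi_i$, and otherwise $b_i=0$. The signs $\zeta$ are independent, with means
\begin{equation}
\E\zeta_\mu=\gamma=1-2p=\tanh\beta_p,\qquad \E\zeta_i=s=\tanh(\beta_p\theta),
\end{equation}
where $0<p<1/2$ is the channel noise and $\theta>0$ is the strength of the bias. The posterior is the Boltzmann measure of
\begin{equation}
H(\sigma)=-\sum_\mu J_\mu\prod_{i\in V(\mu)}\sigma_i-\theta\sum_ib_i\sigma_i
\end{equation}
at the Nishimori temperature $1/\beta_p$. For $r=3$ this is the code of \cite{WK}, with fields $+\theta$ and $-\theta$ each on a fraction $c/2$ of the sites.

We also allow symbols of $L$ bits, $\xi_i\in\Gamma=\{-1,1\}^L$, multiplied componentwise. Let $\nu_a$ be the law of a symbol that is set to the identity with probability $a$ and is drawn uniformly otherwise. We take $\zeta_\mu\sim\nu_\gamma$ and $\zeta_i\sim\nu_s$, with $0<\gamma<1$ and $cs<1$. This is the $2^L$-ary symmetric channel, and $L=1$ is the binary code.

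A \emph{decoder} is given the graph, $J$ and $b$, and returns a list of $\ell$ symbols for each site. We write $\alpha$ for the fraction of sites whose list contains $\xi_i$. For $L=\ell=1$ the bit error rate is $\rho=1-\alpha$. An algorithm is \emph{efficient} if it runs in randomized polynomial time. It may know the parameters and toss coins of any fixed bias.

\section{The methods}

\subsection{The cavity method and belief propagation}

The neighbourhood of depth $t\ge1$ of a random site is w.h.p.\ a tree. Its sites at depth $t$ form the \emph{boundary}, and the others the \emph{interior}. Suppose that we observe the couplings of this tree and its interior biases, and that each boundary symbol is revealed independently with probability $y$. Let $A_t(y)$ be the largest probability with which a list of $\ell$ symbols, chosen from these data, can contain the symbol at the root. It is a polynomial in $y$.

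BP at the Nishimori temperature, run for $t$ steps from zero cavity fields, computes the posterior on the tree with nothing revealed. Its value of $\alpha$ therefore converges in probability to $A_t(0)$ \cite{RU}. For $L=\ell=1$ we put
\begin{equation}
\rho_{\rm BP}=1-\lim_{t\to\infty}A_t(0).
\end{equation}
We call BP \emph{optimal} in a class of decoders if $\Prob(\rho\le\rho_{\rm BP}-\epsilon)\to0$ for each decoder in the class and each $\epsilon>0$.

Upper bounds on $\alpha$ will be obtained from its moments. The moment $\E\alpha^n$ is the probability of success at all of $n$ independent random roots. By Markov's inequality,
\begin{equation}
\fl \limsup_{N\to\infty}\E\alpha^n\le A^n\ \mbox{ for all $n$}\quad\Longrightarrow\quad \Prob(\alpha\ge A+\epsilon)\to0\ \mbox{ for all $\epsilon>0$}.
\label{markov}
\end{equation}
Revealing the boundaries of the $n$ trees makes them independent of each other and of the remaining data. Hence every decoder, efficient or not, satisfies (\ref{markov}) with $A=A_t(1)$. We shall show that for efficient decoders the argument $1$ can be replaced by a smaller number.

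\subsection{Peeling}

Suppose that we were told which noise variables had been set to the identity. A fraction $cs$ of the symbols would then be known, and a fraction $\gamma$ of the checks would be exact. Peeling \cite{LMSS} repeatedly solves an exact check that has a single unknown site. On the tree, the probability that a cavity symbol is determined evolves under the map
\begin{equation}
f(y)=1-(1-cs)(1-\gamma y^{r-1})^{k-1}.
\label{f}
\end{equation}
Let $y_*<1$ be its least fixed point in $[0,1]$. With
\begin{equation}
\lambda(y)=\frac{(k-1)(r-1)\gamma y^{r-2}(1-y)}{1-\gamma y^{r-1}}
\end{equation}
one has
\begin{equation}
\frac{{\rm d}}{{\rm d}y}\log\frac{1-f(y)}{1-y}=\frac{1-\lambda(y)}{1-y},\qquad f'(y_*)=\lambda(y_*)\le1 .
\label{slope}
\end{equation}
Equality in the last relation is the tangency that marks the dynamical transition of peeling.

\subsection{Noisy parities}

Let $z\in\{-1,1\}^N$ be uniform. A \emph{noisy parity} consists of three distinct random indices $u,v,w$ and the label $z_uz_vz_w$, flipped with probability $\eta$. A list of $KN$ independent noisy parities is an unbiased $3$-spin Sourlas code of mean connectivity $3K$. Our only unproved assumption is the following.

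\medskip\noindent{\bf Assumption (sparse LPN).} {\it There are no constants $K$ and $0<\eta<1/2$ for which an efficient algorithm, given $KN$ noisy parities, recovers $z$ with expected bit error rate at most $1/100$ for infinitely many $N$.}\medskip

This is a weak form of the assumption on learning sparse parities with noise that is used in cryptography \cite{Alekhnovich,ABW}, where hardness is believed to persist up to nearly $N^{3/2}$ equations. It concerns polynomial time only, so it is compatible with the recent algorithm of running time $2^{O(N/\sqrt{\log N})}$ \cite{subexp}.

We use it in the following form. Let $z\in\Gamma^N$ be uniform and let $0<a<1$. A \emph{$j$-sample} consists of independent uniform indices $u_1,\ldots,u_j$ and the label $\zeta z_{u_1}\cdots z_{u_j}$, with $\zeta\sim\nu_a$.

\begin{lemma}\label{lem:hard}
Assume sparse LPN, and fix $L,r,a,K$ and $d$. Consider an efficient test that receives $KN$ independent $j$-samples for each $3\le j\le r$, together with a vector $w\in\Gamma^d$. Its acceptance probabilities for $w=(z_1,\ldots,z_d)$ and for an independent uniform $w$ differ by $o(1)$.
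\end{lemma}

The proof is given in \ref{app:hard}.

\section{A cavity bound for efficient decoders}

\begin{theorem}\label{thm:cavity}
Assume sparse LPN, and suppose that $\lambda(y_*)<1$. For all $L,\ell,t$ and $\epsilon>0$, every efficient decoder satisfies $\alpha\le A_t(y_*)+\epsilon$ w.h.p.
\end{theorem}

The idea is to look at what is left when peeling stops. Checks with two unknown sites tie these sites into clusters, and $\lambda(y_*)$ is the branching ratio of the clusters. When it is below one they are small, and each cluster can be multiplied by one symbol of the secret $z$ without changing the checks inside it. Checks with three or more unknown sites are then supplied by samples. This gives away much information about the noise, so we do it only outside the neighbourhoods of the roots.

\subsection{Exploring the graph}

Choose $\tilde\gamma\in(\gamma,1)$, and let $\tilde f$, $\tilde\lambda$ and $\tilde y$ denote $f$, $\lambda$ and $y_*$ with $\tilde\gamma$ in place of $\gamma$. We have $\tilde f\ge f$, and $f(y)-y$ becomes negative just above $y_*$. Hence $\tilde y\to y_*$ as $\tilde\gamma\downarrow\gamma$, and we may assume $\tilde\lambda(\tilde y)<1$. Put $a=\gamma/\tilde\gamma<1$.

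The noise can be generated as follows. Each check is \emph{live} with probability $\tilde\gamma$, and then has noise $\nu_a$. Otherwise it is \emph{dead}, and its coupling is uniform. Each site is a \emph{seed} with probability $cs$, and then $b_i=\xi_i$. At any other site $b_i$ is zero or uniform, independently of $\xi$.

Choose $n$ random roots and expose their neighbourhoods of depth $t$, which are w.h.p.\ disjoint trees. Set aside the checks and interior sites of these trees. Let $B$ be the set of their boundary sites, each of which has $k-1$ \emph{free} (not yet matched) sockets. The matching of all free sockets is still uniform. Mark the remaining checks as live or dead, and choose the seeds among the remaining sites.

\begin{lemma}\label{lem:explore}
For every $\epsilon>0$ there are constants $W$ and $\kappa>0$ and an efficient procedure that exposes part of the matching, leaving the rest uniform. It declares some sites \emph{known}, and divides the others into \emph{clusters} of at most $W$ sites. For large $N$, the set of known sites in $B$ is within $\epsilon$ in total variation of a set containing each site of $B$ independently with probability $\tilde y$. Moreover, with probability at least $1-\epsilon$:
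\begin{enumerate}
\item all seeds are known, and known sites have no free socket;
\item each live check either has at least three free sockets and is otherwise attached to known sites, or has no free socket; in the second case all its sockets lead to known sites, except possibly for exactly two that lead into the same cluster;
\item the dead checks have at least $2\kappa N$ free sockets;
\item no cluster contains two sites of $B$.
\end{enumerate}
\end{lemma}

The proof is given in \ref{app:explore}.

\subsection{Embedding the samples}

\begin{proof}[Proof of theorem \ref{thm:cavity}]
We turn a decoder into a test of the kind in lemma \ref{lem:hard}, with $d=|B|$. The test generates the trees and runs the procedure of lemma \ref{lem:explore}. It rejects if the neighbourhoods are not disjoint trees or if one of (i)--(iv) fails. It numbers the clusters $1,2,\ldots$, starting with those that meet $B$. Let $\phi(i)$ be the number of the cluster of $i$. The test draws independent uniform symbols $x_i$, and we define
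\begin{equation}
\xi_i=x_i\quad\mbox{($i$ known)},\qquad \xi_i=x_iz_{\phi(i)}\quad\mbox{($i$ in a cluster)}.
\label{embed}
\end{equation}
These symbols are uniform, and independent of $z$, of the samples and of the exploration. The test does not know them all, but it can produce the corresponding data outside the trees.

By (i) it can produce the biases. For a live check without free sockets, (ii) gives $\prod\xi_i=\prod x_i$, because every symbol squares to the identity. The test multiplies this product by fresh noise.

The other live checks are treated one after another. Place the sockets of cluster $u$ in distinct slots among $(u,1),\ldots,(u,kW)$. For a check with $j\ge3$ free sockets, take an unused $j$-sample, with indices $u_1,\ldots,u_j$, and draw $v_1,\ldots,v_j$ uniformly from $\{1,\ldots,kW\}$. Discard the sample and try again unless the slots $(u_1,v_1),\ldots,(u_j,v_j)$ hold $j$ distinct free sockets. If they do, attach the check to these sockets and set
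\begin{equation}
J_\mu=(\zeta z_{u_1}\cdots z_{u_j})\prod_{i\in V(\mu)}x_i=\zeta\prod_{i\in V(\mu)}\xi_i .
\end{equation}
By (i) every free site socket has a slot, so the accepted sockets are exactly uniform among the free ones. Acceptance does not look at the label, so the noise variables remain independent with law $\nu_a$. By (iii) each attempt succeeds with probability at least $(\kappa/kW)^r$. For a large constant $K$, therefore, $KN$ samples of each order suffice w.h.p. If they run out, the test rejects. Finally, the dead checks are completed uniformly and given uniform couplings.

It remains to fill in the trees. The test assigns $x_i$ to each known site of $B$ and $x_iw_{\phi(i)}$ to each other site of $B$. It draws uniform interior symbols, and generates the interior biases and the couplings of the trees according to the model. It then runs the decoder, and accepts if all $n$ roots are decoded successfully.

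Suppose that $w=(z_1,\ldots,z_d)$. The boundary symbols then agree with (\ref{embed}). Apart from the events on which the test rejects early, it has generated the true ensemble with $n$ random roots. It accepts with probability at least $\E\alpha^n-\epsilon-o(1)$.

Suppose instead that $w$ is independent and uniform. By (iv), the symbols at the unknown sites of $B$ are then uniform, and independent of each other and of everything outside the trees. Given the known boundary sites and their symbols, the $n$ trees are thus independent of each other and of the outside data. The probability of success at all roots is at most the product of the $n$ optimal probabilities. Averaging over the known set, the test accepts with probability at most $A_t(\tilde y)^n+\epsilon$.

Lemma \ref{lem:hard} now gives $\limsup\E\alpha^n\le A_t(\tilde y)^n+2\epsilon$. Let $\epsilon\to0$ and then $\tilde\gamma\downarrow\gamma$, and apply (\ref{markov}).
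\end{proof}

\section{Results for the biased code}

\subsection{The optimal bit error rate}

Let $L=\ell=1$. We need to know when the boundary condition in theorem \ref{thm:cavity} is forgotten.

A symmetric observation of a bit is described by the law of $|m|$, where $m$ is the posterior magnetization. We write $Q\preceq Q'$ if $Q$ can be simulated from $Q'$. This implies the same order for all moments $\E m^{2j}$. The cavity map $F$ combines the bias with $k-1$ independent checks. Each check is an observation with $|m|=\gamma|m_1\cdots m_{r-1}|$, where the $|m_i|$ are drawn from the input law. The map $F$ is weakly continuous and preserves $\preceq$ \cite{RU}.

Let $E_y$ be the observation that reveals the bit with probability $y$. Disclosing which noise variables were set to the identity shows that $F(E_y)\preceq E_{f(y)}$. So if $f(y)\le y$, the monotone limits
\begin{equation}
Q=\lim_{t\to\infty}F^t(E_0),\qquad Q'=\lim_{t\to\infty}F^t(E_y)
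\end{equation}
are fixed points with $Q\preceq Q'\preceq E_y$. If $Q=Q'$, then $A_t(y)\to1-\rho_{\rm BP}$.

Let $q_j\le q_j'$ be the moments $\E m^{2j}$ of $Q$ and $Q'$. Let $e_j$ be the same moment for the bias combined with only $k-2$ checks with input $Q$.

\begin{lemma}\label{lem:unique}
We have $Q=Q'$ provided that, for every $j\ge1$,
\begin{equation}
D_j=(k-1)\gamma^{2j}(1-e_j)\sum_{i=0}^{r-2}q_j^{\,i}(q_j')^{r-2-i}<1 .
\end{equation}
\end{lemma}

This is proved in \ref{app:unique}.

\begin{theorem}\label{thm:opt}
Assume sparse LPN. Consider the binary code with $k,r\ge3$ and $0<p<1/2$, and suppose that
\begin{equation}
(1-cs)(1-\gamma y^{r-1})^{k-1}>1-y\quad\mbox{for some }\ 0<y\le1-2/r .
\label{cond}
\end{equation}
Then BP is optimal among efficient decoders.
\end{theorem}

\begin{proof}
Condition (\ref{cond}) says that $f(y)<y$, so $y_*<y$. By (\ref{slope}), $\lambda<1$ somewhere between $y_*$ and $y$. Since $\lambda$ increases on $[0,1-2/r]$, we get $\lambda(y_*)<1$, and theorem \ref{thm:cavity} applies. It remains to verify the condition of lemma \ref{lem:unique} for the boundary condition $E_{y_*}$.

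A check with input $Q$ can be simulated from an observation that reveals the bit with probability $\gamma y_*^{r-1}$. Hence $1-q_j\ge(1-e_j)(1-\gamma y_*^{r-1})$. Also $q_j\le q_j'\le y_*$. Writing $q_j=xy_*$ with $0\le x\le1$, we obtain
\begin{equation}
D_j\le\frac{(k-1)\gamma y_*^{r-2}}{1-\gamma y_*^{r-1}}\,G(x),\qquad G(x)=(1-xy_*)\sum_{i=0}^{r-2}x^i .
\end{equation}
Now $G(x)=1+(1-y_*)\sum_{i=1}^{r-2}x^i-y_*x^{r-1}$, so on $[0,1]$
\begin{equation}
G'(x)\ge(r-1)x^{r-2}\left[\frac{r-2}{2}(1-y_*)-y_*\right]\ge0,
\end{equation}
because $y_*\le1-2/r$. Thus $G(x)\le G(1)=(r-1)(1-y_*)$, and $D_j\le\lambda(y_*)<1$.
\end{proof}

\subsection{The critical bias}

Let $k>r$, so that the rate $r/k$ is below one, and define
\begin{equation}
c_d=\max_{0\le y<1}\left[1-\frac{1-y}{(1-y^{r-1})^{k-1}}\right].
\label{cd}
\end{equation}
For $\gamma=1$ the function $\lambda(y)=(k-1)(r-1)/\sum_{i=0}^{r-2}y^{-i}$ increases from $0$ to $k-1$. By (\ref{slope}), the maximum is attained at the unique point $y_d$ where this function equals one. For $r=3$ we find $y_d=1/(2k-3)$.

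\begin{theorem}\label{thm:bias}
Consider the binary code with $k>r\ge3$, $\theta>0$ and $0<c\le1$.
\begin{enumerate}
\item Assume sparse LPN. If $c\le c_d$, then for every $0<p<1/2$ BP is optimal among efficient decoders, and $\rho_{\rm BP}\ge\frac12(1-y_d)(1-y_d^{r-1})$.
\item If $c>c_d$, then $\rho_{\rm BP}\to0$ as $p\to0$, and for all sufficiently small $p$ BP is optimal among all decoders.
\item For every such $c$, exhaustive search has w.h.p.\ a bit error rate at most $\epsilon(p)$, where $\epsilon(p)\to0$ as $p\to0$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) use no assumption and follow from standard arguments. They show that (i) is sharp and that its obstruction is computational. For $k=4$ and $r=3$ we have $y_d=1/5$, which gives the numbers quoted in the introduction.

\begin{proof}
(i) For $\gamma=1$ we have $\lambda(1-2/r)\ge r(1-2/r)^{r-2}\ge1$. The last inequality is checked directly for $3\le r\le7$, and follows from $(1-2/r)^{r-2}>{\rm e}^{-2}$ for $r\ge8$. So $y_d\le1-2/r$. Since $cs\le c_d$ and $\gamma<1$, condition (\ref{cond}) holds at $y_d$, and theorem \ref{thm:opt} applies. Since $Q\preceq E_{y_*}$, we also have
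\[
\rho_{\rm BP}\ge\frac12(1-cs)(1-\gamma y_*^{r-1})^k=\frac12(1-y_*)(1-\gamma y_*^{r-1}),
\]
and $y_*<y_d$ gives the stated bound.

(ii) For $\gamma=s=1$ and $c>c_d$ we have $f(y)>y$ on $[0,1)$, so $f^t(0)\to1$. For fixed $t$, the observation $F^t(E_0)$ tends to this noiseless $E_{f^t(0)}$ as $p\to0$. Hence $Q$ tends to $E_1$, and $\rho_{\rm BP}\to0$.

Let $Z=\E\sqrt{1-m^2}$ be the Bhattacharyya parameter of $Q$, and let $\hat Z$ be that of a check with input $Q$. This parameter is multiplicative over independent observations \cite{RU}, so $Z\le\hat Z^{k-1}$. Also
\[
\hat Z\le\sqrt{1-\gamma^2}+(r-1)Z\le2\sqrt p+(r-1)\hat Z^{k-1}.
\]
As $\hat Z\to0$, it follows that $\hat Z\le3\sqrt p$ for small $p$. From $1-m^{2j}\le\sqrt{j(1-m^2)}$ we get $1-e_j\le\sqrt j\,\hat Z^{k-2}$. Since $\gamma^{2j}\sqrt j\le p^{-1/2}$,
\[
D_j\le(k-1)(r-1)3^{k-2}p^{(k-3)/2}.
\]
This is below one for small $p$, because $k\ge4$. Lemma \ref{lem:unique} with $y=1$ gives $A_t(1)\to1-\rho_{\rm BP}$.

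(iii) Let $h$ be the binary entropy, and put $\delta=3p<1/2$. A given set of $wN$ sites occupies a uniformly random set of $wkN$ check sockets. Consider the socket sets of this size that meet at most $\delta M$ checks an odd number of times. Each is determined by $r-1$ sockets and the parity of every check. By subadditivity of entropy, there are at most $\exp\{M[(r-1)h(w)+h(\delta)]\}$ of them. The expected number of site sets with this property is therefore at most
\[
\exp\left\{\frac Nr\left[kh(\delta)-(k-r)h(w)\right]+o(N)\right\}.
\]
A configuration $\sigma$ that violates the fewest couplings differs from $\xi$ w.h.p.\ on such a set. Hence $h(w)\le kh(3p)/(k-r)+o(1)$. For small $p$ this means that $\sigma$ is close to $\xi$ or to $-\xi$, and the sign of $\sum_ib_i\sigma_i$ tells w.h.p.\ which.
\end{proof}

Theorem \ref{thm:opt} also restricts the decodable noise when $c$ is slightly above $c_d$. Condition (\ref{cond}) then holds at $y_d$ for all $p$ above a value of order $c-c_d$, while the bound on $h(w)$ in part (iii) does not depend on $c$. Under sparse LPN, the range of noise in which any efficient algorithm retrieves the message thus shrinks to zero as $c\downarrow c_d$, and the range for exhaustive search does not.

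\subsection{Large alphabets}

Over a large alphabet, passing lists of candidate symbols performs as well as peeling \cite{SW,ZP}. Theorem \ref{thm:cavity} supplies the converse. Put
\begin{equation}
\alpha_*=1-(1-cs)(1-\gamma y_*^{r-1})^k .
\end{equation}

\begin{theorem}\label{thm:list}
Let $k,r\ge3$, $0<\gamma<1$, $cs<1$ and $\lambda(y_*)\ne1$, and let $\epsilon>0$.
\begin{enumerate}
\item Assume sparse LPN. For all $L$ and $\ell$, every efficient decoder has $\alpha\le\alpha_*+\ell2^{-L}+\epsilon$ w.h.p.
\item There are $t$ and $\ell$, independent of $L$, such that the $\ell$ most probable symbols after $t$ steps of BP give $\alpha\ge\alpha_*-\epsilon$ w.h.p.
\end{enumerate}
\end{theorem}

So in the limit $L\to\infty$ followed by $\ell\to\infty$, the best efficient performance is $\alpha_*$, and BP attains it. In this limit no efficient algorithm can move the dynamical transition, at any bias.

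\begin{proof}
(i) Apply theorem \ref{thm:cavity} with $t=1$, and disclose which noise variables at the root were set to the identity. With probability $1-\alpha_*$ the root has no exact bias, and no exact check whose other sites are all revealed. Its symbol is then uniform given the data. Hence $A_1(y_*)\le\alpha_*+\ell2^{-L}$.

(ii) Give the boundary sites of the tree empty lists. At an interior site, list its bias, if it has one, and every value obtained by solving a check below it with listed values of the other sites. The lengths are bounded in terms of $k,r,t$. By induction, the list of a site $j<t$ levels above the boundary contains its symbol with probability at least $f^j(0)$, which tends to $y_*$. So for large $t$ the list at the root succeeds with probability at least $\alpha_*-\epsilon/2$. BP computes the posterior on the tree, and its list does at least as well.
\end{proof}

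\section{Discussion}

We have shown that, under sparse LPN, an efficient decoder can do no better than the cavity method with the boundary condition produced by peeling. The stability condition of peeling is exactly the condition under which an unbiased code can be embedded in the biased one by our construction. This is how an assumption without a threshold yields a sharp one. Some assumption is unavoidable at present, since parts (i) and (iii) of theorem \ref{thm:bias} together imply that NP-hard problems have no efficient algorithm.

The bounds apply to survey propagation at any temperature and any value of the replica symmetry breaking parameter, with polynomial population size and running time. They apply equally to damped, time averaged and double loop algorithms. They do not conflict with the gains found in \cite{WK}, which were measured against BP below the Nishimori temperature.

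For binary codes with $c>c_d$ we have not settled the noise levels between the low noise range of theorem \ref{thm:bias}(ii) and the range (\ref{cond}). In particular, the simulations of \cite{WK}, at $c=0.2$ and $p\approx0.07$, lie outside (\ref{cond}). The reduction treats a fraction $\gamma$ of the checks as exact, whereas the information that a weak binary check passes to BP scales as $\gamma^2$. Closing this gap appears to need a different embedding. LDPC codes also remain open, since our construction uses the independent noise on every check.

\appendix

\section{Unpredictability of a few secret symbols}\label{app:hard}

We prove lemma \ref{lem:hard} by combining Vazirani's XOR lemma \cite{Goldreich} with a voting step in the spirit of \cite{BQ}. Suppose that a test $T\in\{0,1\}$ has an advantage bounded away from zero for infinitely many $N$. We restrict to these $N$.

\emph{Step 1.} By Fourier expansion in $w$, the advantage equals
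\[
\sum_{\chi\ne1}\E\left[T(w)\chi(w)\chi(z_1,\ldots,z_d)\right],
\]
where $w$ is uniform and $\chi$ runs over the characters of $\Gamma^d$. Along a subsequence, then, some fixed nontrivial $\chi(z_1,\ldots,z_d)$ can be predicted efficiently from the samples, with correlation at least a constant $\epsilon>0$. Choose one of the $L$ components on which $\chi$ depends. From now on $z\in\{-1,1\}^N$ denotes that component. The other components we generate ourselves.

\emph{Step 2.} All the required samples can be made from $O(N)$ binary $3$-samples with a small flip probability $\eta$. The product of a binary $j$-sample and a $3$-sample with the same first index is a $(j+1)$-sample, since the remaining indices are independent and uniform. For large $K'$, two batches of $K'N$ samples contain w.h.p.\ at least $K'N/2$ disjoint pairs of this kind. We thus obtain independent samples of each order $j\le r$, with known flip probabilities $\eta_j\le r\eta$.

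Append the other $L-1$ components without noise. Let $g\in\Gamma$ be the flip of the chosen component, and multiply each label by independent noise with law
\[
\nu(x)=\frac{(1-\eta_j)\nu_a(x)-\eta_j\nu_a(gx)}{1-2\eta_j}.
\]
This is a probability law for small $\eta$, because $a<1$. The total noise is exactly $\nu_a$. Hence binary $3$-samples allow us to predict $\prod_{u\in I}z_u$, for a fixed nonempty set $I$, with correlation at least $\epsilon-o(1)$.

\emph{Step 3.} By permuting indices, the same holds for every set of size $|I|$. Keep all but one element of $I$ fixed, and let the last run over the other indices. The predictions, completed arbitrarily, form a vector $\hat z\in\{-1,1\}^N$. By the Cauchy--Schwarz inequality, its overlap $\omega=N^{-1}\sum_u\hat z_uz_u$ satisfies $\E\omega^2\ge\epsilon^2/2$ for large $N$.

A $3$-sample differs from a noisy parity only in that it may repeat an index. For a large constant $D$, more than $D$ of the samples do so with probability at most $\epsilon^2/4$. Given noisy parities, we insert the degenerate samples ourselves and guess their labels. If there are at most $D$ of them, all guesses are right with probability at least $2^{-D}$. This gives $\E\omega^2\ge\epsilon_1=2^{-D}\epsilon^2/4$. By first multiplying $z$ by a known uniform vector, and adjusting the labels, we make this bound hold for each fixed $z$.

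\emph{Step 4.} Repeat the above $R$ times on fresh parities. In each repetition take $N$ further parities, and let a parity with indices $u,v,w$ and label $J$ cast the vote $J\hat z_v\hat z_w$ for index $u$. Given $z$, the $R$ vote totals at $u$, multiplied by $z_u$, are independent. Each has mean at least $(1-2\eta)\epsilon_1-o(1)$ and second moment at most $2$. For a large constant $R$, Chebyshev's inequality shows that the sign of the sum of all votes equals $z_u$ with probability at least $0.99$. Only $O(N)$ parities have been used, which contradicts the assumption. \hfill$\square$

\section{Analysis of the exploration}\label{app:explore}

We prove lemma \ref{lem:explore}. Every move below matches a chosen free socket to a uniformly random free socket of the opposite kind, so the unexposed matching stays uniform. The first stage is the peeling process of \cite{LMSS}, parametrized by random times as in \cite{JL}.

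\emph{First stage.} Give every check socket an independent uniform time in $[0,1]$, and declare the seeds known. While some known site has a free socket, match it to the free check socket with the smallest time. If this leaves a live check with exactly one free socket, the check \emph{fires}: that socket is matched to a uniform free site socket, whose site becomes known.

When the process has reached time $y$, the free check sockets are those with a later time, except for the last sockets of the checks that have fired. Let $S$ be the number of free sockets on either side, $R$ the number of firings, and $n_2$ the number of live checks with exactly two free sockets. By the law of large numbers, up to errors that are $o(N)$ in probability uniformly in $y$,
\begin{eqnarray}
S=kN(1-y)(1-\tilde\gamma y^{r-1}),\nonumber\\
R=M\tilde\gamma\left[ry^{r-1}-(r-1)y^r\right],\label{lln}\\
n_2=\frac12kN(r-1)\tilde\gamma y^{r-2}(1-y)^2.\nonumber
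\end{eqnarray}
Fix $y_1\in(\tilde y,1)$ with $\tilde f(y)<y$ on $(\tilde y,y_1]$, and follow the process up to time $y_1$ at most. A firing misses $d$ given free sockets with probability $1-d/S$. Let $P_d$ be the product of these factors over the firings so far. For fixed $d$, (\ref{lln}) gives
\begin{equation}
P_d=\exp\left(-d\int_0^y\frac{{\rm d}R}{S}\right)+o(1)=(1-\tilde\gamma y^{r-1})^d+o(1).
\end{equation}
Let $U$ be the number of unknown sites outside $B$. Each has $k$ free sockets. Given typical times and marks of the checks, $U/P_k$ is therefore a martingale with $O(N)$ bounded increments. Hence $U=N(1-cs)(1-\tilde\gamma y^{r-1})^k+o(N)$ throughout. The number of free sockets at known sites is
\[
S-kU+O(1)=kN(1-\tilde\gamma y^{r-1})\left[\tilde f(y)-y\right]+o(N).
\]
The bracket is positive before $\tilde y$ and negative after it, so the stage ends at time $\tilde y+o(1)$.

For $B'\subseteq B$, the indicator that all sites of $B'$ are unknown, divided by $P_{(k-1)|B'|}$, is likewise a bounded martingale. By optional stopping, the probability that $B'$ is unknown at the end tends to $(1-\tilde f(\tilde y))^{|B'|}=(1-\tilde y)^{|B'|}$. So the sites of $B$ are asymptotically known independently, with probability $\tilde y$.

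\emph{Second stage.} Condition on a typical outcome of the first stage, and let $S$ and $n_2$ denote their final values. All $S$ free site sockets belong to unknown sites, and by (\ref{lln})
\begin{equation}
(k-1)\frac{2n_2}{S}=\tilde\lambda(\tilde y)+o(1).
\label{branch}
\end{equation}
The dead checks have at least $3\kappa N$ free sockets, where $\kappa=k(1-\tilde\gamma)(1-\tilde y)/4$.

Match the free sockets of the $n_2$ checks. Each creates an \emph{old link} between two sites, which may coincide. From now on a site is declared known as soon as its component in the graph of links has more than $W$ sites. While some known site has a free socket, perform a \emph{step}: match that socket to a uniform free check socket. If this leaves a live check with exactly two free sockets, match these as well, creating a \emph{new link}. Links are never removed. Abort if the number of steps reaches $\delta N$, where $\delta\le\kappa$ is chosen below. The clusters are the final components with at most $W$ sites.

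Unless the stage aborts, (i)--(iii) hold by construction. In particular, the two ends of a link are either both known or in the same cluster. To finish, we show by counting paths, as in \cite{Janson}, that for small $\delta$
\begin{equation}
\Prob(i\mbox{ and }i'\mbox{ are joined by links})\le C/N\qquad(i\ne i'),
\label{path}
\end{equation}
with $C$ independent of $W$.

The probability that $d\le n_2$ given disjoint pairs of sockets are old links is
\begin{equation}
\prod_{e=0}^{d-1}\frac{2(n_2-e)}{(S-2e)(S-2e-1)}\le\prod_{e=0}^{d-1}\frac{2n_2/S}{S-2e-1}.
\label{old}
\end{equation}
At least $2\kappa N$ sockets are always free. So whatever the past, a given pair becomes a link in a given step with probability at most $(\kappa N)^{-2}$. After summing over the steps, each prescribed new link contributes a factor of at most $\delta/(\kappa^2N)$.

Now build a self-avoiding path from $i$, choosing its sockets and the type of each link. There are at most $k$ ways to leave $i$, and at most $k-1$ ways to leave each later site. A new link can enter the next site through at most $kN$ sockets. The $(e+1)$th old link can do so through at most $S-2e-2$ sockets, since at least $e+1$ sites have been visited and each owns at least two of the $S$ sockets. This cancels the denominator in (\ref{old}). Each link other than the last, together with the exit from the site it reaches, thus contributes at most
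\[
(k-1)\left(\frac{2n_2}{S}+\frac{k\delta}{\kappa^2}\right).
\]
By (\ref{branch}), this is bounded away from one from below if $\delta$ is small. The last link must enter one of the at most $k$ sockets of $i'$, and contributes $O(1/N)$ because $S-2n_2\ge3\kappa N$. Summing the geometric series proves (\ref{path}).

By (\ref{path}), a given site becomes known in the second stage with probability at most $(1+C)/W$. Aborting requires at least $\delta N/k$ such sites, and so has probability at most $k(1+C)/(\delta W)$. Some site of $B$ becomes known in this stage with probability at most $|B|(1+C)/W$, and (iv) fails with probability $O(1/N)$. Taking $W$ large completes the proof. \hfill$\square$

\section{Comparison of two cavity fixed points}\label{app:unique}

We prove lemma \ref{lem:unique} using the moment expansion of the entropy, a standard tool in density evolution \cite{RU,KYMP}. A sign with mean $m$ has entropy $\log2-\sum_{j\ge1}a_jm^{2j}$, where $a_j=1/[2j(2j-1)]$. The mutual information of $Q$ is therefore $\sum_ja_jq_j$.

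Suppose that a bit has magnetization $m$, and that we receive an independent copy of it multiplied by a sign of known mean $u$. The copy has mean $um$, so the information gained is
\begin{equation}
\sum_ja_ju^{2j}(1-m^{2j}).
\label{gain}
\end{equation}
Pass from $Q=F(Q)$ to $Q'=F(Q')$ by changing the inputs of the $k-1$ checks, one check at a time. For the check being changed, $\E u^{2j}$ rises from $\gamma^{2j}q_j^{r-1}$ to $\gamma^{2j}(q_j')^{r-1}$. The bias and the other $k-2$ checks have $\E m^{2j}\ge e_j$, because $Q\preceq Q'$. By (\ref{gain}),
\begin{eqnarray*}
\sum_ja_j(q_j'-q_j)&\le(k-1)\sum_ja_j\gamma^{2j}\left[(q_j')^{r-1}-q_j^{r-1}\right](1-e_j)\\
&=\sum_ja_jD_j(q_j'-q_j).
\end{eqnarray*}
All differences $q_j'-q_j$ are nonnegative. If every $D_j<1$, they must all vanish. The even moments determine the law of $|m|$, so $Q=Q'$. \hfill$\square$

\end{document}
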